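\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cN}{\mathcal N}
\newcommand{\vth}{{\vec\theta}}
\newcommand{\vD}{{\vec D}}
\newcommand{\vu}{{\vec u}}
\newcommand{\vv}{{\vec v}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Optimal Multiple Testing with Weak Signals:\\ Sharp Rates and Limiting Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best test of a single hypothesis against a vanishing signal is the score test. We ask what takes its place when $K$ independent hypotheses are tested with strong control of the family-wise error rate (FWER) at level $\alpha$. We answer this, with sharp constants, for the three average power problems of Rosset, Heller, Painsky and Aharoni. For normal means of size $\theta\to0$, the optimal power exceeds $\alpha$ by order $\theta$ for simple alternatives, by order $\theta^2$ when validity is required at all effect sizes, and by order $\theta^K$ in the maximin problem. In each case the optimal procedures converge to a unique rule, which rejects all hypotheses or none. The first rule rejects when the $z$-scores have a large mean, and the second when they have a small variance. The third solves an optimal transport problem, and in the logistic model with $K=3$ its rejection region concentrates on the Sierpi\'nski tetrahedron as $\alpha\to0$. If the null hypotheses also include negative means, the maximin excess power drops to $\exp\{-\Theta(\log^2(1/\theta))\}$.
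\end{abstract}

\section{Introduction}

Many studies are run with little power. This is especially true of subgroup analyses, where a sample planned for one comparison is divided among several. It is therefore important to understand what an optimality criterion asks of a testing procedure when the signal is weak.

For one hypothesis the answer is classical. As the effect size $\theta$ tends to zero, the Neyman--Pearson (NP) test tends to the score test, whose power exceeds the level $\alpha$ by a multiple of $\theta$. Under a monotone likelihood ratio it makes no difference whether we optimize the power at $\theta$, or the minimal power over all effects of size at least $\theta$ \citep{LR05}.

For $K$ hypotheses with strong error control, \citet{RHPA}, henceforth RHPA, formulate three versions of the NP problem. In the {\em optimal multiple testing} (OMT) problem every false null has a known effect $\theta$. In the {\em single objective} problem power is still computed at $\theta$, but the error must be controlled whatever the effects are. In the {\em maximin} problem the objective becomes the minimal power when all effects are at least $\theta$. RHPA solve instances with $K\le3$ numerically, and give a sufficient condition under which the last two problems have the same solution. They observe that the rejection regions have unexpected shapes, which become more pronounced as the signal weakens.

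This raises the question we study: what do these procedures converge to as $\theta\to0$, and how much power do they retain? The benchmark is $\alpha$, the power of the valid procedure that ignores the data and rejects everything with probability $\alpha$. We call the gain over this benchmark the {\em excess power}.

It turns out that under FWER control the three problems have three different answers. In \S~\ref{sec:simple} we treat the OMT and single objective problems. Our main result, in \S~\ref{sec:maximin}, is that the maximin excess power is asymptotic to $\kappa\theta^K$, so that the number of hypotheses enters the exponent. The constant $\kappa$ and the limiting rejection region are the value and the solution of a transport problem. The exponent is the least degree of a polynomial whose sign separates the alternatives from the configurations containing a true null. In \S~\ref{sec:change} we use this connection to find the rates for effects of bounded ratio, and for one-sided null hypotheses. Table~\ref{tab} summarizes the results for normal means.

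\begin{table}[ht]
\centering
\caption{\label{tab}Weak signal behavior of optimal procedures for $K\geq2$ normal means under FWER control.}
\begin{tabular}{|l|c|l|}
\hline
Problem & Excess power & The limit rejects everything when\\
\hline
OMT (\S~\ref{sec:simple}) & $\sim c_1\theta$ & the $z$-scores have a large mean\\
Single objective (\S~\ref{sec:simple}) & $\sim c_2\theta^2$ & the $z$-scores have a small variance\\
Maximin (\S~\ref{sec:maximin}) & $\sim\kappa\theta^K$ & the $p$-values lie in the set solving \eqref{transport}\\
Maximin, one-sided nulls (\S~\ref{sec:change}) & $e^{-\Theta(\log^2(1/\theta))}$ & (not determined)\\
\hline
\end{tabular}
\end{table}

Earlier optimality results for FWER control mostly either restrict attention to monotone rules, or describe the optimum through a program that is solved numerically. We review them in \S~\ref{sec:related}, together with the results on transport and on polynomial sign representation that we draw on. To our knowledge, the weak signal rates and limits of the unrestricted problems have not been determined before, even for $K=2$. Our results hold for every fixed $K$, but they assume independence and are asymptotic in $\theta$.

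\section{OMT and single objective procedures for weak signals}\label{sec:simple}

\subsection{Problem formulation and notation}

Fix $K\ge2$ and $\alpha\in(0,1)$. We observe independent $p$-values $U_1,\dots,U_K$, where $U_k$ has density $g_{\theta_k}$ on $(0,1)$, with $\theta_k\ge0$ and $g_0\equiv1$. The $k$th null hypothesis is $\theta_k=0$. (RHPA give the alternatives a negative sign.)

\begin{ass}\label{ass}
(i) Each $g_\theta$ is nonincreasing, and $\int_0^u g_\theta$ is nondecreasing in $\theta$.
(ii) For every $p<\infty$ the map $\theta\mapsto g_\theta$ from $[0,1]$ to $L^p$ is infinitely differentiable, and the score $s=\partial_\theta g_\theta|_{\theta=0}$ is strictly decreasing.
(iii) The family is boundedly complete, that is, its linear span is dense in $L^1$.
\end{ass}

Part (i) follows from a monotone likelihood ratio. In the {\em normal model}, $X_k=\Phi^{-1}(1-U_k)\sim N(\theta_k,1)$ and $s(U_k)=X_k$. In the {\em logistic model}, $U_k$ is the one-sided $p$-value of a logistic variable with location $\theta_k$, so that $g_\theta(u)=e^\theta/\{1+(e^\theta-1)u\}^2$ and $s(u)=1-2u$. Both satisfy the assumption. For (iii) in the logistic model, expanding in powers of $e^\theta-1$ shows that a bounded function orthogonal to all $g_\theta$ is orthogonal to all polynomials.

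A procedure is a decision vector $\vD\in\{0,1\}^K$, possibly randomized, where $D_k=1$ means that the $k$th null is rejected. Its average power is $\mE_\vth\bar D$, where $\bar D=\sum_kD_k/K$. Its FWER at $\vth$ is $\mP_\vth(D_k=1\mbox{ for some $k$ with }\theta_k=0)$. We call it {\em valid} if the FWER is at most $\alpha$ throughout
$$\cN=\{\vth\in[0,\infty)^K:\ \min_k\theta_k=0\}.$$
With $\vec1=(1,\dots,1)$, the values of the three problems of RHPA are
\begin{align*}
V_{\rm omt}(\theta)&=\sup\{\mE_{\theta\vec1}\bar D:\ \mbox{FWER}\le\alpha\mbox{ on }\{0,\theta\}^K\},\\
V_{\rm so}(\theta)&=\sup\{\mE_{\theta\vec1}\bar D:\ \vD\mbox{ valid}\},\\
V_{\rm mm}(\theta)&=\sup\Big\{\inf_{\vth\in[\theta,\infty)^K}\mE_\vth\bar D:\ \vD\mbox{ valid}\Big\}.
\end{align*}
RHPA require procedures to be symmetric and nonrandomized. The procedures we construct for Theorems~\ref{thm:simple} and \ref{thm:main} are of this kind, so both theorems also hold for their class.

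A {\em test} is a measurable function $\psi:(0,1)^K\to[0,1]$, identified up to null sets. Its power function is $\beta_\psi(\vth)=\int\psi f_\vth$, where $f_\vth(\vu)=\prod_kg_{\theta_k}(u_k)$. The {\em all-or-none rule} of $\psi$ rejects all hypotheses with probability $\psi(\vec U)$, and none otherwise. It is valid exactly when $\beta_\psi\le\alpha$ on $\cN$.

\begin{definition}
Procedures $\vD^\theta$ {\em converge to the set} $A$ if $\mP_{\vec0}\{\vD^\theta\ne\II_A(\vec U)\vec1\}\to0$ as $\theta\to0$.
\end{definition}
The same probability then tends to zero under $\theta\vec1$, and under any fixed $\vth$.

\subsection{The limiting procedures}

Let $\bar X$ be the mean of the $z$-scores, $Q=\sum_k(X_k-\bar X)^2$ and $\nu=K-1$. Let $\varphi$ be the standard normal density and $z=\Phi^{-1}(1-\alpha)$. Let $h_\nu$ be the $\chi^2_\nu$ density and $q$ its {\em lower} $\alpha$ quantile.

\begin{thm}\label{thm:simple}
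In the normal model, as $\theta\to0$:
\begin{enumerate}
\item[(a)] $V_{\rm omt}(\theta)=\alpha+c_1\theta+o(\theta)$, with $c_1=\varphi(z)/\sqrt K$. Feasible procedures whose power is within $o(\theta)$ of the optimum converge to $\{\sqrt K\bar X>z\}$.
\item[(b)] $V_{\rm so}(\theta)=\alpha+c_2\theta^2+o(\theta^2)$, with $c_2=Kq\,h_\nu(q)/\nu^2$. Valid procedures whose power is within $o(\theta^2)$ of the optimum converge to $\{Q\le q\}$.
\end{enumerate}
\end{thm}

All proofs are in Appendix~\ref{app}. The limit in (a) is Stouffer's global test. The limit in (b) is Cochran's heterogeneity test applied in the opposite tail. It declares all effects positive when the $z$-scores agree unusually well, even if all of them are negative. The reason is that one true null, together with $K-1$ effects of size $\theta_A=K\theta/(K-1)$, gives $\bar X$ the same distribution as $\theta\vec1$ does. Only the spread of the data can tell the two apart.

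\section{Beyond a single objective: the locally maximin procedure}\label{sec:maximin}

The region $\{Q\le q\}$ has power below $\alpha$ whenever the effects are unequal, so it is of no use for the maximin problem. To describe its replacement, call a test {\em similar} if it integrates to $\alpha$ along almost every line parallel to a coordinate axis. By Assumption~\ref{ass}(iii), this is equivalent to $\beta_\psi=\alpha$ on $\cN$. Call a test {\em unbiased} if $\beta_\psi\ge\alpha$ on $[0,\infty)^K$. Define
\begin{equation}\label{transport}
\kappa=\max\{J(\psi):\ \psi\mbox{ similar and unbiased}\},\qquad J(\psi)=\int\psi(\vu)\prod_{k=1}^Ks(u_k)\,d\vu .
\end{equation}
This is a transport problem for the density $\psi/\alpha$. All its $(K-1)$-dimensional marginals are prescribed to be uniform, it is bounded by the capacity $1/\alpha$, and unbiasedness is a side constraint.

\begin{prop}\label{prop:set}
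Under Assumption~\ref{ass}, $\kappa>0$, and \eqref{transport} has a unique maximizer, which is the indicator of a symmetric set $A^*$. For $K=2$, removing the unbiasedness constraint does not change the solution.
\end{prop}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, as $\theta\to0$,
$$V_{\rm mm}(\theta)=\alpha+\kappa\,\theta^K+o(\theta^K).$$
Valid procedures whose minimal power on $[\theta,\infty)^K$ is within $o(\theta^K)$ of the optimum converge to $A^*$.
\end{thm}

Like a Latin square, $A^*$ occupies the same fraction of each axis-parallel line. Thus in the limit under $\theta\vec 1$, given that the maximin procedure rejects, any $K-1$ of the $p$-values are independent and uniform.

The exponent comes from the following notion, in which $[1,M]$ means $[1,\infty)$ if $M=\infty$.

\begin{definition}
For $1<M\le\infty$, a real polynomial in $K$ variables is {\em $M$-separating} if it is nonpositive on $\cN$ and nonnegative on $[1,M]^K$. Let $d(M)$ be the least degree of a nonzero $M$-separating polynomial.
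\end{definition}

Viewed on the scale $\vth=\theta t$, the excess power of a valid procedure is approximately an $\infty$-separating polynomial in $t$, and terms of degree $j$ carry a factor $\theta^j$. We show that $d(\infty)=K$, and that no polynomial of that degree improves on a multiple of $t_1\cdots t_K$. We also show that rejecting some hypotheses and not others is too costly under the global null to matter at order $\theta^K$.

The sufficient condition in Theorem~3.1 of RHPA certifies a maximin procedure by showing that it solves the single objective problem at some $\theta_0\ge\theta$, with $V_{\rm mm}(\theta)=V_{\rm so}(\theta_0)$. For weak enough signals no such certificate exists.

\begin{coro}\label{coro}
In the normal model, $V_{\rm mm}(\theta)<\inf_{\theta_0\ge\theta}V_{\rm so}(\theta_0)$ for all sufficiently small $\theta$.
\end{coro}

\subsection{Example: normal means}

\begin{prop}\label{prop:normal}
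In the normal model with $\alpha\le1/2$,
$$(2/\pi)^{K/2}\le\kappa/\alpha\le(2/\pi)^{K/2}+(1-2/\pi)^{K/2}.$$
If $\alpha=1/2$, then $A^*=\{X_1\cdots X_K>0\}$.
\end{prop}

The lower bound comes from the rule that rejects everything with probability $2\alpha$ when the number of negative $z$-scores is even. The ratio of the two bounds tends to one exponentially fast in $K$. Hence for many hypotheses this parity check attains nearly the optimal constant, uniformly in $\alpha\le1/2$.

\subsection{Example: logistic locations}

Let $\oplus$ denote addition of binary digits modulo 2, without carrying.

\begin{thm}\label{thm:logistic}
In the logistic model, with $n=\lfloor\log_2(1/\alpha)\rfloor$,
$$(1-2^{-nK})\,\frac{\alpha}{2^K-1}\le\kappa\le\frac{\alpha}{2^K-1}.$$
As $\alpha\to0$, the uniform distribution on $A^*$ converges weakly to the law under which $U_1,\dots,U_{K-1}$ are independent and uniform, and $U_K=U_1\oplus\dots\oplus U_{K-1}$.
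\end{thm}

For $K=3$ and $\alpha=0.05$ this gives $\kappa=\alpha/7$ with relative error at most $2^{-12}$. For $K=2$ the limit law lives on the diagonal. For $K=3$ it lives on the Sierpi\'nski tetrahedron, and is the transport plan discovered by \citet{GKZ}.

\section{Changing the range of the alternatives and of the nulls}\label{sec:change}

In this section we work in the normal model, and the procedures we construct are randomized.

\subsection{Effects of bounded ratio}

One may suspect that the exponent $K$ is caused by alternatives in which some effects are vastly larger than others. To examine this, let $V_M(\theta)$ be defined as $V_{\rm mm}(\theta)$, with the infimum taken only over $[\theta,M\theta]^K$.

\begin{thm}\label{thm:ratio}
The function $d(M)$ is nondecreasing. It equals $2$ for $M$ close to $1$, and $K$ for $M>1/\sin^2\{\pi/(2K)\}$. At every $M\in(1,\infty)$ where it does not jump,
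$$V_M(\theta)-\alpha=\Theta(\theta^{d(M)})\quad\mbox{as }\theta\to0.$$
For $K=3$ the order is $\theta^2$ if $M<4$, and $\theta^3$ if $M>4$.
\end{thm}

A fixed ratio, of about $4K^2/\pi^2$, is therefore enough to produce the full exponent.

\subsection{One-sided null hypotheses}

A treatment may be harmful, so in clinical trials the null hypotheses are usually $\theta_k\le0$. Let $V_{\rm os}(\theta)$ be defined as $V_{\rm mm}(\theta)$, with FWER control for these hypotheses required at all $\vth\in\mathbb R^K$. For a single hypothesis this change costs nothing. For two or more, the excess power becomes smaller than every power of $\theta$.

\begin{thm}\label{thm:os}
There are constants $0<c<C$, depending only on $K$ and $\alpha$, such that for all sufficiently small $\theta$,
$$e^{-C\log^2(1/\theta)}\le V_{\rm os}(\theta)-\alpha\le e^{-c\log^2(1/\theta)}.$$
\end{thm}

\section{Related work on optimal procedures, transport and polynomials}\label{sec:related}

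\subsection{Previous work on optimal FWER control}

\citet{LRS05} prove maximin properties of stepwise procedures among monotone rules. \citet{HKR} find optimal procedures for two hypotheses under a weaker form of monotonicity, and \citet{LD26} study minimax regret. Without restrictions on the rule, \citet{RLY} compute approximately optimal procedures by linear programming. RHPA characterize the OMT solution by Lagrange multipliers, and \citet{DH26} give an algorithm that computes it for general $K$ under a common simple alternative.

The closest precedent for our question is a proposition in the supplement of RHPA. It states that for weak simple alternatives, the OMT procedure under false discovery rate (FDR) control is the all-or-none Stouffer rule. Theorem~\ref{thm:simple}(a) is its asymptotic counterpart for FWER. Our other results concern complex alternatives.

\subsection{Previous work on testing that all effects are positive}

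An all-or-none rule is a test of the union of the $K$ nulls. The study of similarity and bias in such problems goes back to \citet{Lehmann52} and \citet{NS87}, and the characterization of similar tests by their line integrals is classical. \citet{Berger89} constructs tests that dominate the likelihood ratio test, and \citet{Zelterman90} considers local power in the related problem of qualitative interaction. \citet{MC} use a Latin square pattern to construct a similar test for two coefficients. Their test is minimax when the alternative is not separated from the null, a criterion met by every unbiased level $\alpha$ test. Theorem~\ref{thm:main} shows that a vanishing separation selects exactly one unbiased test. \citet{PW99} criticize non-monotone tests of this kind.

\subsection{Previous work on transport and sign representation}

\citet{KM15} prove that two-marginal transport problems with a capacity constraint and a nondegenerate cost have a unique solution, which takes only extreme values. Proposition~\ref{prop:set} adapts their perturbation idea to $K$ coordinates and to the unbiasedness constraint. \citet{GKZ} introduce transport with prescribed higher-dimensional marginals, also use exchanges among the vertices of a box, and prove that the $\oplus$ plan is optimal for the cost $xyz$. For $K=3$ the upper bound in Theorem~\ref{thm:logistic} is equivalent to their result. We include a short proof because we need general $K$ and the case of equality.

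The identity $d(M)=K$ for large $M$ is a continuous form of the one-in-a-box theorem of \citet{MP69}. The upper bound in Theorem~\ref{thm:os} rests on a theorem of \citet{Sherstov13}, and the lower bound adapts the constructions of \citet{Newman64} and \citet{BRS95}. What is new here is that these objects determine the value and the form of optimal multiple testing procedures.

\section{Discussion and conclusion}

We have found the weak signal limits of the OMT, single objective and maximin procedures under FWER control. All our constructions are all-or-none rules, and the probability of rejecting all hypotheses is at most the average power. The theorems therefore hold unchanged when that probability is the objective.

The higher exponents do not arise under FDR control. For small $\eta>0$, the test $\alpha+\eta\sum_k(1-2u_k)$ has mean $\alpha$ under the global null and never exceeds $K\alpha/(K-1)$. Its all-or-none rule thus controls the FDR, and has minimal excess power of order $\theta$.

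We do not recommend the limiting rules for use. They show that the unexpected regions found by RHPA are part of a general phenomenon. When the signal is weak, every procedure with nearly optimal excess power for complex alternatives must base its decision on features such as the agreement of the $z$-scores or the parity of their signs. This supports imposing a shape constraint, such as the weak monotonicity proposed by RHPA, whenever power is low.

Three questions remain open. We do not know whether the unbiasedness constraint in \eqref{transport} is ever active for $K\ge3$. We have not determined the rate at the jumps of $d(M)$. Finally, we do not know whether the two constants in Theorem~\ref{thm:os} can be made to match.

\appendix
\section{Proofs}\label{app}

Put $\alpha'=\min(\alpha,1-\alpha)$. Constants never depend on the procedure or on $\theta$. By Assumption~\ref{ass}(ii), the derivatives of $\beta_\psi$ of any fixed order are bounded on $[0,1]^K$, uniformly in $\psi$.

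We can symmetrize a procedure by permuting the $p$-values at random, applying the procedure, and undoing the permutation. This preserves feasibility, does not decrease any of our objectives, and does not change $\mP_{\vec0}(\vD\ne\II_A\vec1)$ for symmetric $A$. So we take $\vD$ to be symmetric, and write
$$\psi(\vu)=\mE(\bar D\mid\vec U=\vu),\qquad\beta=\beta_\psi,\qquad E=\{0<\bar D<1\},\qquad\epsilon=\mP_{\vec0}(E).$$
Thus $\beta$ is the average power function.

The converse parts of Theorems~\ref{thm:simple} and \ref{thm:main} follow one scheme. Take feasible procedures along a sequence $\theta\to0$, with objective $\alpha+\gamma$ and $\gamma\ge0$. Pass to a subsequence on which $\psi$ converges weak-$*$ in $L^\infty$ to a test $\psi_\infty$. We show that the upper limit of $\gamma/\theta^j$, for the relevant $j$, is at most the claimed constant, with equality only if $\psi_\infty$ is the claimed indicator $\II_A$. This proves the upper bound. It also proves convergence, because
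$$\mP_{\vec0}(\vD\ne\II_A\vec1)\le K\,\mE_{\vec0}|\bar D-\II_A|=K\int_A(1-\psi)+K\int_{A^c}\psi .$$

\begin{lem}\label{lem:split}
Let $\rho=1-1/(2K)$. If the FWER at $\vec0$ is at most $\alpha$, then $\beta(\vec0)\le\alpha-\epsilon/K$. If the FWER at $\vth\in\cN$ is at most $\alpha$, then $\beta(\vth)\le\alpha+\mP_\vth(E)$, and if also $|\vth|\le1$, then $\beta(\vth)\le\alpha+C|\vth|\epsilon^\rho$.
\end{lem}
{\bf Proof:} The first claim follows from $\bar D\le\max_kD_k-\II_E/K$. If $\theta_k=0$, then $\beta(\vth)\le\alpha+\mE_\vth Y$, where $Y=\bar D-D_k$ and $|Y|\le\II_E$. This gives the second claim. By symmetry $\mE_{\vec0}Y=0$, so H\"older's inequality gives
$$\mE_\vth Y=\mE_{\vec0}\{Y(f_\vth-1)\}\le\epsilon^\rho\|f_\vth-1\|_{2K}\le C|\vth|\epsilon^\rho .$$

\subsection*{Proof of Theorem \ref{thm:simple}}

{\em Converse.} In both problems $\beta(\vec0)\ge\beta(\theta\vec1)-O(\theta)\ge\alpha-O(\theta)$. By Lemma~\ref{lem:split}, $\epsilon=O(\theta)$ and $\int\psi_\infty=\alpha$. Let $\vec e_k$ be the $k$th unit vector.

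For (a), apply the lemma at the points $\theta(\vec1-\vec e_k)$:
$$\gamma\le\beta(\theta\vec1)-\frac1K\sum_k\beta\{\theta(\vec1-\vec e_k)\}+o(\theta)=\theta\,\mE_{\vec0}(\psi_\infty\bar X)+o(\theta).$$
By the NP lemma the expectation is at most $c_1$, with equality only for $\psi_\infty=\II\{\sqrt K\bar X>z\}$.

For (b), let $\theta_A=K\theta/\nu$ and $\vth^{\,k}=\theta_A(\vec1-\vec e_k)$. These $K$ points lie in $\cN$ and have average $\theta\vec1$. Hence
$$\beta(\vec0)+\frac1K\sum_k\beta(2\vth^{\,k})=2\beta(\theta\vec1)+O(\theta^2)\ge2\alpha-O(\theta^2).$$
The lemma now gives $\epsilon\le C\theta^2+C\theta\epsilon^\rho$. So either $\epsilon\le2C\theta^2$ or $\epsilon\le(2C\theta)^{2K}$, and in both cases $\theta\epsilon^\rho=o(\theta^2)$.

The Hessian of $\beta$ at $\vec0$ is $\mE_{\vec0}\{\psi(\vec X\vec X^t-I)\}$, and $\vth^{\,k}-\theta\vec1=\theta_A(\vec1/K-\vec e_k)$. Applying the lemma at the $\vth^{\,k}$ and expanding around $\theta\vec1$, we get
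$$\gamma\le\beta(\theta\vec1)-\frac1K\sum_k\beta(\vth^{\,k})+o(\theta^2)=\frac{\theta_A^2}{2K}\,\mE_{\vec0}\{\psi_\infty(\nu-Q)\}+o(\theta^2).$$
By the NP lemma the expectation is at most $\int_0^q(\nu-x)h_\nu(x)\,dx=2qh_\nu(q)$, with equality only for $\psi_\infty=\II\{Q\le q\}$. This gives the constant $c_2$.

{\em Construction.} For (a), the all-or-none rule of $\{\sqrt K\bar X>z+\nu\theta/\sqrt K\}$ is feasible, and has power $1-\Phi(z-\theta/\sqrt K)=\alpha+c_1\theta+o(\theta)$.

For (b), let $\mu$ be the mean of the $\theta_k$. The statistic $Q$ is independent of $\bar X$, and is noncentral $\chi^2_\nu$ with parameter $\lambda=\sum_k(\theta_k-\mu)^2$. On $\cN$, the Cauchy--Schwarz inequality gives $\lambda\ge K\mu^2/\nu$.

Let $q(a)$ be the lower $a$ quantile of the central distribution, and let $\Psi(a,\lambda)=\mP_\lambda\{Q\le q(a)\}$. This function is smooth and decreasing in $\lambda$, with $\Psi(a,0)=a$ and $\partial_\lambda\Psi(\alpha,0)=-qh_\nu(q)/\nu$. So for each $c\in(0,c_2)$ there is $\eta>0$ such that on $\cN$,
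$$\Psi(a,\lambda)\le a-c\min(\mu,\eta)^2\quad\mbox{whenever }|a-\alpha|\le\eta .$$
Reject everything when $Q\le q\{a(\bar X)\}$, where
$$a(\bar X)=\alpha+2c\theta\sqrt{\pi/(2K)}\,\sgn\bar X-c\theta^2 .$$
The function $b(\mu)=\sqrt{\pi/(2K)}\,\mE_\vth\sgn\bar X$ is bounded and concave on $[0,\infty)$, with $b(0)=0$ and $b'(0)=1$. For small $\theta$, the rejection probability on $\cN$ is thus at most $\alpha-c(\mu-\theta)^2$ when $\mu\le\eta$, and at most $\alpha+O(\theta)-c\eta^2\le\alpha$ when $\mu>\eta$. The rule is therefore valid. Its power at $\theta\vec1$ is $\alpha+2c\theta b(\theta)-c\theta^2=\alpha+c\theta^2+o(\theta^2)$. Let $c\uparrow c_2$.

\subsection*{Proof of Proposition \ref{prop:set}}

Two points $\vu,\vv$ span a box with vertex set $\prod_k\{u_k,v_k\}$. Let $w(\vu,\vv)\in\{0,1\}$ depend only on this vertex set, with $\iint w>0$, and put
$$\Delta(\vu)=\int w(\vu,\vv)\prod_k\sgn(v_k-u_k)\,d\vv\ \in[-1,1].$$
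Interchanging $u_k$ and $v_k$ changes the sign of the integrand. Hence $\Delta$ integrates to zero along axis-parallel lines, and for integrable functions $a_k$,
$$\int\Delta(\vu)\prod_ka_k(u_k)\,d\vu=2^{-K}\iint w\prod_k\big[\sgn(v_k-u_k)\{a_k(u_k)-a_k(v_k)\}\big]\,d\vu\,d\vv .$$
Taking $a_k=g_{\theta_k}$ and then $a_k=s$ gives
\begin{equation}\label{box}
\int\Delta f_\vth\ge0\ \mbox{ for all }\vth\in[0,\infty)^K,\qquad J(\Delta)>0 .
\end{equation}

\begin{lem}\label{lem:pure}
Let $\mathcal C$ be the class of all similar tests, or the class of similar tests $\psi$ with $\beta_\psi\ge\beta_{\psi_1}$ on $[0,\infty)^K$, where $\psi_1$ is a given symmetric similar test. Then $J$ has a unique maximizer on $\mathcal C$, which is the indicator of a symmetric set.
\end{lem}
{\bf Proof:} The class is nonempty, convex and weak-$*$ compact, so a maximizer $\psi$ exists. Suppose that $B=\{\eta<\psi<1-\eta\}$ has positive measure for some $\eta>0$. Let $w$ indicate that all vertices of the box lie in $B$. Applying Cauchy--Schwarz once in each coordinate gives $\iint w\ge|B|^{2^K}>0$. Since $\Delta$ vanishes off $B$, \eqref{box} shows that $\psi+\eta\Delta$ is in $\mathcal C$ and has a larger value, a contradiction.

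So every maximizer is an indicator. The average of two maximizers is a maximizer, which gives uniqueness. Symmetry follows because $J$ and $\mathcal C$ are invariant under permutations.

\medskip
Taking $\psi_1\equiv\alpha$ gives $A^*$. Next let $m(\theta)=\int(1-2u)g_\theta(u)\,du$. By Assumption~\ref{ass}, $m$ is nondecreasing, $m(0)=0$ and $m'(0)>0$. The test
\begin{equation}\label{psi0}
\psi_0(\vu)=\alpha+\alpha'\prod_k(1-2u_k),\qquad\mbox{with}\qquad\beta_{\psi_0}(\vth)=\alpha+\alpha'\prod_km(\theta_k),
\end{equation}
is similar and unbiased. Hence $\kappa\ge J(\psi_0)=\alpha'm'(0)^K>0$.

Finally let $K=2$, and let $\II_B$ maximize $J$ over all similar tests. We show that it is unbiased. For $x<x'$ and $y<y'$, call the box {\em crossed} if $B$ contains $(x,y')$ and $(x',y)$, but neither $(x,y)$ nor $(x',y')$. If $w$ indicates crossed boxes, then $\Delta\le0$ on $B$ and $\Delta\ge0$ off $B$, so $\II_B+\Delta$ is a similar test. By \eqref{box} and optimality, crossed boxes form a null set.

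Write $B_x$ for the section of $B$ at $x$. For almost all $x<x'$, the set $B_x\setminus B_{x'}$ thus lies, up to a null set, to the left of $B_{x'}\setminus B_x$, and the two sets have equal length. So $b(x)=\int_{B_x}g_{\theta_2}$ satisfies $b(x)\ge b(x')$. Chebyshev's association inequality gives $\beta_{\II_B}(\vth)=\int b\,g_{\theta_1}\ge\int b=\alpha$.

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{lem}\label{lem:poly}
For every $K\ge1$, $d(\infty)=K$. If $K\ge2$ and $P$ is symmetric and $\infty$-separating of degree at most $K$, then $P(\vec1)$ is at most the coefficient of $t_1\cdots t_K$ in $P$.
\end{lem}
{\bf Proof:} The monomial $t_1\cdots t_K$ is $\infty$-separating. Conversely, let $P\ne0$ be $\infty$-separating. By considering $P(rt)$ as $r\to\infty$, its top homogeneous part is nonpositive on $\cN$ and nonnegative on the open orthant. By continuity this part vanishes on $\cN$, so it is divisible by $t_1\cdots t_K$. Hence $\deg P\geq K$.

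For the second claim we may assume $P\ne0$. Let $t_1^jR(t_2,\dots,t_K)$ be its leading term as a polynomial in $t_1$. Letting $t_1\to\infty$ shows that $R$ is $\infty$-separating in $K-1$ variables. So $\deg R\ge K-1$ and $j\le1$. By symmetry $P=\sum_{i=0}^Ka_ie_i$, where the $e_i$ are the elementary symmetric polynomials. For $i<K$, set $i$ coordinates to $r$ and the rest to $0$, and let $r\to\infty$. This gives $a_i\le0$, so $P(\vec1)\le a_K$.

\begin{lem}\label{lem:compact}
Let $1<M\le\infty$ and $d=d(M)$. Along a sequence $\theta\to0$, take valid symmetric procedures with $\beta\ge\alpha$ on $[\theta,M\theta]^K$. Let $P_\theta$ be the Taylor polynomial of order $d$, at the origin, of $t\mapsto\theta^{-d}\{\beta(\theta t)-\alpha\}$. Then the coefficients of $P_\theta$ are bounded, every limit point of $P_\theta$ is $M$-separating, and $\epsilon=O(\theta^d)$.
\end{lem}
{\bf Proof:} Let $N_\theta$ be the maximum of $1$ and the absolute values of the coefficients of $P_\theta$. The coefficients of degree $d$ are bounded, and for fixed $t$ the Taylor remainder is $O(\theta)$. In particular $P_\theta(t)\ge-O(\theta)$ for each $t\in[1,M]^K$.

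Lemma~\ref{lem:split} gives $\epsilon\le K\theta^d|P_\theta(\vec0)|\le KN_\theta\theta^d$. Since $d\le K$, it then gives, for each $t\in\cN$,
$$P_\theta(t)\le C|t|\,\theta^{1-d}(KN_\theta\theta^d)^\rho+O(\theta)=O(N_\theta\sqrt\theta).$$
So every limit point of $P_\theta/N_\theta$ is $M$-separating. If $N_\theta$ were unbounded, some such limit point would be nonzero and of degree less than $d$, contrary to the definition of $d$. All three claims follow.

\medskip
{\em Converse.} Apply Lemma~\ref{lem:compact} with $M=\infty$ and $d=K$. The coefficient of $t_1\cdots t_K$ in $P_\theta$ is $J(\psi)$, which tends to $J(\psi_\infty)$. Also $\gamma/\theta^K\le P_\theta(\vec1)+O(\theta)$. Applying Lemma~\ref{lem:poly} to the limit points of $P_\theta$ gives
$$\limsup\gamma/\theta^K\le J(\psi_\infty).$$
Each point of the open orthant eventually lies in $[\theta,\infty)^K$. So $\beta_{\psi_\infty}\ge\alpha$ there, and by continuity also on $\cN$. For fixed $\vth\in\cN$ we have $\mP_\vth(E)\to0$, because $\epsilon\to0$ and $f_\vth$ is integrable. Lemma~\ref{lem:split} then gives $\beta_{\psi_\infty}(\vth)\le\alpha$. Thus $\psi_\infty$ is similar and unbiased. By Proposition~\ref{prop:set}, $J(\psi_\infty)\le\kappa$, with equality only if $\psi_\infty=\II_{A^*}$.

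{\em Construction.} Fix $\eta\in(0,1)$ and let $\psi_1=(1-\eta)\II_{A^*}+\eta\psi_0$, with $\psi_0$ from \eqref{psi0}. Since $\II_{A^*}$ is similar,
$$\frac{\beta_{\II_{A^*}}(\vth)-\alpha}{\theta_1\cdots\theta_K}=\int_{A^*}\prod_k\frac{g_{\theta_k}(u_k)-1}{\theta_k}\,d\vu\ \to\ \kappa\qquad\mbox{as }\vth\to\vec0 .$$
Choose $\delta>0$ so that this ratio is at least $(1-\eta)\kappa$ on $(0,\delta]^K$. Then $\beta_{\psi_1}-\alpha\ge(1-\eta)^2\kappa\theta^K$ on $[\theta,\delta]^K$. At any other point of $[\theta,\infty)^K$ some coordinate exceeds $\delta$, and the unbiasedness of $\II_{A^*}$ gives
$$\beta_{\psi_1}-\alpha\ge\eta\alpha'm(\delta)\,m(\theta)^{K-1}\ge\kappa\theta^K$$
for small $\theta$. By Lemma~\ref{lem:pure}, some symmetric set has a similar indicator whose power is everywhere at least that of $\psi_1$. Its all-or-none rule is valid, and has minimal power at least $\alpha+(1-\eta)^2\kappa\theta^K$. Let $\eta\to0$.

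\subsection*{Proof of Corollary \ref{coro}}

We first show that $\lim\{V_{\rm mm}(\theta)-\alpha\}/\theta^2<c_2$. For $K\ge3$ the limit is $0$. For $K=2$ it is $\kappa$. In that case $Q=(X_1-X_2)^2/2$, so every similar test has $J(\psi)=\mE_{\vec0}\{\psi(1-Q)\}$. Among tests of integral $\alpha$, this expectation attains its maximum $c_2$ only at the strip $\{Q\le q\}$, which is not similar. So $\kappa<c_2$.

Choose $c$ strictly between the limit and $c_2$, and choose $\delta$ so that $V_{\rm so}(\theta_0)\ge\alpha+c\theta_0^2$ for $\theta_0\le\delta$. For $\theta_0>\delta$, \eqref{psi0} gives $V_{\rm so}(\theta_0)\ge\alpha+\alpha'm(\delta)^K$. For small $\theta$ the infimum is therefore at least $\alpha+c\theta^2>V_{\rm mm}(\theta)$.

\subsection*{Proof of Proposition \ref{prop:normal}}

Let $a=\sqrt{2/\pi}=\mE_{\vec0}|X_k|$. The test $\alpha(1+\prod_k\sgn X_k)$ is similar and unbiased, and has $J=\alpha a^K$. For $\alpha=1/2$ it is the indicator of $\{\prod_kX_k>0\}$, which maximizes $J$ over all tests.

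For the upper bound let $\vec U$ be uniform on $A^*$, so that any $K-1$ of the $X_k$ are independent standard normal. Put $Y_k=|X_k|-a$. Then
$$\kappa/\alpha=\mE\prod_kX_k\le\mE\prod_k(a+Y_k)=a^K+\mE\prod_kY_k\le a^K+\Big(\mE Y_K^2\cdot\mE\prod_{k<K}Y_k^2\Big)^{1/2},$$
and the last term equals $(1-a^2)^{K/2}$.

\subsection*{Proof of Theorem \ref{thm:logistic}}

Let $\sigma_j(u)$ be $1$ or $-1$ according as the $j$th binary digit of $u$ is $0$ or $1$, and put $\sigma_0=1$. Then $s(u)=\sum_{j\ge1}2^{-j}\sigma_j(u)$.

{\em Upper bound.} Consider any law under which each $K-1$ of the $U_k$ are independent and uniform. Define
$$W_{k,0}=1-2U_k,\qquad W_{k,j+1}=2|W_{k,j}|-1,\qquad Z_j=\prod_kW_{k,j}.$$
For each $j$, any $K-1$ of the $W_{k,j}$ are independent and uniform on $(-1,1)$. Hence
$$\mE Z_j\le\mE|Z_j|=2^{-K}\,\mE\prod_k(1+W_{k,j+1})=2^{-K}(1+\mE Z_{j+1}).$$
Iterating gives $\mE Z_0\le1/(2^K-1)$, with equality only if all $Z_j\ge0$ almost surely. For the uniform law on $A^*$ we have $\mE Z_0=\kappa/\alpha$, which proves the bound.

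By induction $W_{k,j}=\sigma_j(U_k)\sum_{i\ge1}2^{-i}\sigma_{j+i}(U_k)$, whose sign is almost surely $\sigma_j(U_k)\sigma_{j+1}(U_k)$. So equality forces $\prod_k\sigma_j(U_k)=1$ for all $j$, that is, $U_K=U_1\oplus\dots\oplus U_{K-1}$.

{\em Lower bound.} Let $S_n=\{\vu:\prod_k\sigma_j(u_k)=1\mbox{ for }1\le j\le n\}$, and let
$$\psi=\alpha2^n\II_{S_n}=\alpha\prod_{j=1}^n\Big\{1+\prod_k\sigma_j(u_k)\Big\}.$$
This is a similar test, because $\alpha2^n\le1$ and each axis-parallel line meets $S_n$ in an interval of length $2^{-n}$. Expanding the product gives
$$J(\psi)=\alpha\sum_{j=1}^n2^{-jK}=\alpha\,\frac{1-2^{-nK}}{2^K-1}.$$

It remains to prove that $\psi$ is unbiased. Each $g_\theta$ is a nonnegative mixture of indicators of intervals $(0,a)$. So it suffices to show that
$$T_n(\vec a)=2^n\Big|S_n\cap\prod_k(0,a_k)\Big|-\prod_ka_k\ \ge0\qquad\mbox{for }\vec a\in[0,1]^K.$$
We use induction on $n$, starting from $T_0=0$. The function $2^n\II_{S_n}-1$ integrates to zero along lines, and is unchanged when two coordinates are reflected by $u\mapsto1-u$. Hence $T_n$ is also unchanged by such reflections, and we may assume $a_1,\dots,a_{K-1}\le1/2$.

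Points of $S_n$ with $u_1,\dots,u_{K-1}<1/2$ also have $u_K<1/2$. So if $a_K>1/2$, then $T_n(\vec a)=(1-a_K)\prod_{k<K}a_k\ge0$. If $a_K\le1/2$, then $S_n\cap(0,1/2)^K=S_{n-1}/2$ gives $T_n(\vec a)=2^{1-K}T_{n-1}(2\vec a)+\prod_ka_k\ge0$.

{\em Limit.} As $\alpha\to0$, any weak limit point on $[0,1]^K$ of the uniform laws on $A^*$ has uniform $(K-1)$-dimensional marginals. By the two bounds it has $\mE Z_0=1/(2^K-1)$, so the case of equality identifies it.

\subsection*{Proof of Theorem \ref{thm:ratio}}

\begin{lem}\label{lem:realize}
Let $Z\sim N(0,1)$. For each integer $j\ge0$ there is a real function $\xi_j$, with $|\xi_j|\le3\cdot2^jj!$, such that $\mE\,\xi_j(x+Z)=x^je^{-x^2/4}$ for all real $x$.
\end{lem}
{\bf Proof:} Let $G(y,\zeta)=\sqrt2\exp\{\zeta^2/4-(y-\zeta)^2/2\}$. Then $\mE\,G(x+Z,\zeta)=e^{x\zeta/2-x^2/4}$, and $|G(y,\zeta)|\le3$ for real $y$ and complex $|\zeta|\le1$. Take $\xi_j(y)=2^j\partial_\zeta^jG(y,0)$ and use Cauchy's estimate.

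\medskip
We also need an averaging step. Let $P\ne0$ be $M'$-separating, with $M<M'<\infty$. Average $P(r_1t_1,\dots,r_Kt_K)$ over $\vec r\in[1,M'/M]^K$ and over permutations of $t$. The result is symmetric, has no larger degree, and is nonpositive on $\cN$. It is strictly positive on $[1,M]^K$, because a nonzero polynomial cannot vanish on a box of positive volume.

{\em The rate.} Let $d=d(M)$. Lemma~\ref{lem:compact}, evaluated at $t=\vec1$, gives $V_M(\theta)-\alpha=O(\theta^d)$. If there is no jump at $M$, then $d(M')=d$ for some $M'>M$. Averaging gives an $M$-separating polynomial $P$ of degree $d$ that is strictly positive on $[1,M]^K$.

The polynomial $\vth\mapsto\theta^dP(\vth/\theta)$ has bounded coefficients for $\theta\le1$. By Lemma~\ref{lem:realize} and independence, there is a fixed $c>0$ such that
$$\alpha+c\,\theta^dP(\vth/\theta)\,e^{-|\vth|^2/4}$$
is the power function of a test. Its all-or-none rule is valid, and has excess power at least a constant times $\theta^d$ on $[\theta,M\theta]^K$.

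{\em The values of $d$.} Clearly $d$ is nondecreasing and at most $K$. An affine function that is nonpositive on $\cN$ is nonpositive on its convex hull, the whole orthant. If it is also nonnegative on $[1,M]^K$, it is zero. So $d\ge2$.

The quadratic $(\sum_kt_k)^2-(K-1)\sum_kt_k^2$ is nonpositive on $\cN$ by Cauchy--Schwarz, and positive at $\vec1$. So $d(M)=2$ for $M$ close to $1$. For $K=3$ this quadratic is concave in each variable, and its values at the vertices of $[1,M]^3$ are $3$, $M(4-M)$, $4M-1$ and $3M^2$. So in that case $d(M)=2$ for all $M\le4$.

Finally let $M_K=1/\sin^2\{\pi/(2K)\}$, noting that $M_3=4$, and suppose that $d(M)<K$ for some $M>M_K$. Averaging gives a symmetric $P$ of degree less than $K$, nonpositive on $\cN$ and positive on $[1,M_K]^K$. Put $t_k(\omega)=M_K\sin^2(\omega/2+k\pi/K)$. Then $P\{t(\omega)\}$ is a trigonometric polynomial of degree less than $K$ with period $2\pi/K$, so it is constant. But $t(0)\in\cN$ and $t(\pi/K)\in[1,M_K]^K$, a contradiction.

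\subsection*{Proof of Theorem \ref{thm:os}}

{\em Upper bound.} We use the following theorem of \citet{Sherstov13} (Theorem~1.10 in the arXiv version). There is $c_0>0$ such that for all large $n$, every real polynomial on $\{-1,1\}^n\times\{-1,1\}^n$ that is positive when both $\sum_ix_i>0$ and $\sum_iy_i>0$, and negative otherwise, has degree at least $c_0\log n$.

Take a feasible symmetric procedure with minimal power $\alpha+\gamma$. Let $n$ be the largest odd integer not exceeding $\theta^{-1/4}$. For $t\in[-n,n]^2$ put
$$\vth(t)=\theta(t_1,t_2,1,\dots,1),\qquad F(t)=\beta\{\vth(t)\}-\alpha .$$
On the event $\max_k|X_k|\le\theta^{-1/8}$ we have $|f_{\vth(t)}-1|\le\eta$, where $\eta=C\theta^{5/8}$. For small $\theta$ the complement has probability at most $\tau/2$ under both $\vec0$ and $\vth(t)$, where $\tau=\exp(-\theta^{-1/4}/4)$. Therefore
$$\mE_{\vth(t)}Y\le\mE_{\vec0}Y+\eta\epsilon+\tau\qquad\mbox{whenever }|Y|\le\II_E .$$

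If $t_k\le0$ for $k=1$ or $2$, take $Y=\bar D-D_k$ to get $F(t)\le\eta\epsilon+\tau$. If both $t_1,t_2\le0$, take $Y=\bar D-\max(D_1,D_2)$. By symmetry and a union bound, $\mE_{\vec0}Y=-\mP_{\vec0}(D_1\ne D_2)/2\le-\epsilon/(2K)$. So in that case $F(t)\le-\epsilon/(2K)+\eta\epsilon+\tau$.

Let $\tilde F(t)=F(t)+\eta\epsilon t_1t_2$, and note that $\eta(1+n^2)\to0$. For small $\theta$ and $1\le|t_1|,|t_2|\le n$, the bounds above give
$$\tilde F(t)\ge\gamma\ \mbox{ if }t_1,t_2>0,\qquad\tilde F(t)\le\tau\ \mbox{ otherwise.}$$

The $j$th derivative of $\beta$ in a unit direction is the expectation of $\psi$ times the $j$th Hermite polynomial of a standard normal variable. It is thus at most $\sqrt{j!}$ in absolute value, everywhere. Let $\ell=\lceil c_0\log n\rceil-1$, which is at least $2$ for small $\theta$, and let $P$ be the Taylor polynomial of $\tilde F$ of order $\ell$ at $t=0$. Then on $[-n,n]^2$,
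$$|\tilde F-P|\le(\sqrt2\,n\theta)^{\ell+1}\le\theta^{\ell/2}.$$
If $\gamma>2(\tau+\theta^{\ell/2})$, then $P(\sum_ix_i,\sum_iy_i)-\gamma/2$ contradicts Sherstov's theorem, since both sums are odd. As $\ell$ is of order $\log(1/\theta)$, we conclude that $\gamma\le2(\tau+\theta^{\ell/2})\le e^{-c\log^2(1/\theta)}$.

{\em Lower bound.} Choose a positive integer $r$ and $T>0$ with $9^{-r}+e^{-T^2/2}\le1/(2K)$. Let $L=\lceil\log_2(1/\theta)\rceil$, and define
$$R(x)=\prod_{j=-L}^L(x+2^j)^{2r},\qquad B(x)=R(x)e^{-x^2/4}+\Phi(x-T)>0 .$$
For $x\ge0$ we have $R(x)\ge\max\{1,R(-x)\}$. Hence $B(x)\ge B(-x)$, and also $B(x)\ge\Phi(-T)$. We claim that for small $\theta$,
\begin{equation}\label{newman}
B(-x)\le B(x)/(2K)\qquad\mbox{for all }x\ge\theta .
\end{equation}
If $\theta\le x\le2^L$, then $2^j\le x\le2^{j+1}$ for some $|j|\le L$, so $R(-x)\le9^{-r}R(x)$. Moreover $\Phi(-x-T)\le e^{-T^2/2}R(x)e^{-x^2/4}$, and \eqref{newman} follows. If $x>2^L$, then $R(-x)\le x^{2r(2\log_2x+1)}$. So $B(-x)\to0$ uniformly on this range as $L\to\infty$, and \eqref{newman} follows from $B(x)\ge\Phi(-T)$.

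Consequently the function
$$H(\vth)=\Big\{1-\sum_k\frac{B(-\theta_k)}{B(\theta_k)}\Big\}\prod_kB(\theta_k)$$
is nonpositive when some $\theta_k\le0$, and is at least $\Phi(-T)^K/2$ on $[\theta,\infty)^K$.

The polynomial $R$ has degree $O(L)$, and its coefficients are positive with sum $R(1)=e^{O(L^2)}$. Also $\Phi(x-T)=\mP(x+Z>T)$. By Lemma~\ref{lem:realize}, $B(x)=\mE\,\xi(x+Z)$ for a function $\xi$ with $|\xi|\le e^{O(L^2)}$. Therefore $H(\vth)=\mE_\vth\,\Xi$, where
$$\Xi=\prod_k\xi(X_k)-\sum_k\xi(-X_k)\prod_{i\ne k}\xi(X_i),\qquad\|\Xi\|_\infty\le e^{O(L^2)} .$$
The all-or-none rule of the test $\alpha+\alpha'\Xi/\|\Xi\|_\infty$ controls the FWER on all of $\mathbb R^K$, and its minimal excess power is at least $e^{-O(L^2)}$.

\begin{thebibliography}{99}
\bibitem[Beigel et al.(1995)]{BRS95} Beigel, R., Reingold, N., and Spielman, D. (1995). PP is closed under intersection. {\em J. Comput. System Sci.}, 50, 191--202.
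\bibitem[Berger(1989)]{Berger89} Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. {\em J. Amer. Statist. Assoc.}, 84, 192--199.
\bibitem[Dubey and Huo(2026)]{DH26} Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.
\bibitem[Gladkov et al.(2019)]{GKZ} Gladkov, N. A., Kolesnikov, A. V., and Zimin, A. P. (2019). On multistochastic Monge--Kantorovich problem, bitwise operations, and fractals. {\em Calc. Var. Partial Differential Equations}, 58. arXiv:1803.10447.
\bibitem[Heller et al.(2023)]{HKR} Heller, R., Krieger, A., and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. {\em Biometrics}, 79. arXiv:2104.01346.
\bibitem[Korman and McCann(2015)]{KM15} Korman, J. and McCann, R. J. (2015). Optimal transportation with capacity constraints. {\em Trans. Amer. Math. Soc.}, 367, 1501--1521.
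\bibitem[Lehmann(1952)]{Lehmann52} Lehmann, E. L. (1952). Testing multiparameter hypotheses. {\em Ann. Math. Statist.}, 23, 541--552.
\bibitem[Lehmann and Romano(2005)]{LR05} Lehmann, E. L. and Romano, J. P. (2005). {\em Testing Statistical Hypotheses}, 3rd edition. Springer.
\bibitem[Lehmann et al.(2005)]{LRS05} Lehmann, E. L., Romano, J. P., and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. {\em Ann. Statist.}, 33, 1084--1108.
\bibitem[Li and Dong(2026)]{LD26} Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.
\bibitem[Miles and Chambaz(2021)]{MC} Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.
\bibitem[Minsky and Papert(1969)]{MP69} Minsky, M. and Papert, S. (1969). {\em Perceptrons}. MIT Press.
\bibitem[Newman(1964)]{Newman64} Newman, D. J. (1964). Rational approximation to $|x|$. {\em Michigan Math. J.}, 11, 11--14.
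\bibitem[Nomakuchi and Sakata(1987)]{NS87} Nomakuchi, K. and Sakata, T. (1987). A note on testing two-dimensional normal mean. {\em Ann. Inst. Statist. Math.}, 39, 489--495.
\bibitem[Perlman and Wu(1999)]{PW99} Perlman, M. D. and Wu, L. (1999). The emperor's new tests. {\em Statist. Sci.}, 14, 355--381.
\bibitem[Rosenblum et al.(2014)]{RLY} Rosenblum, M., Liu, H., and Yen, E.-H. (2014). Optimal tests of treatment effects for the overall population and two subpopulations in randomized trials, using sparse linear programming. {\em J. Amer. Statist. Assoc.}, 109, 1216--1228.
\bibitem[Rosset et al.(2022)]{RHPA} Rosset, S., Heller, R., Painsky, A., and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. {\em J. R. Stat. Soc. Ser. B}, 84. arXiv:1804.10256.
\bibitem[Sherstov(2013)]{Sherstov13} Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. {\em SIAM J. Comput.}, 42. arXiv:0910.1862.
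\bibitem[Zelterman(1990)]{Zelterman90} Zelterman, D. (1990). On tests for qualitative interactions. {\em Statist. Probab. Lett.}, 10, 59--63.
\end{thebibliography}

\end{document}
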